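# Matching Bounds for the Width of Ternary Regression Neural Networks with Quantized Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

Ternary neural networks (NNs), whose weights lie in $\{-1,0,+1\}$, are usually deployed with quantized activations, and little is known about the cost of this second restriction. In this paper, we determine that cost in terms of width. We prove that every ReLU regression NN with binary-encoded inputs, width $n$ and fan-in $k$ is reproduced, on 99% of any given input distribution, by a ternary NN with $b$-bit activations, power-of-two scale factors, the same depth, and width $\tilde O(n(1+\sqrt k/2^b))$. The hidden factor is polynomial in the number of bits needed to evaluate the original NN and in the logarithm of its size. We also prove that width $\Omega(n\sqrt k/2^b)$ is necessary, however deep the quantized NN is. Up to a logarithm, it is necessary for almost every fully connected 0/1 layer with $k\ge n^4$. Thus, $\frac12\log_2k$ activation bits mark the point at which the polynomial overhead disappears. This number doubles when no input is allowed to fail.

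## 1 Introduction

The cost of running large NNs has made low-precision arithmetic a standard part of deep learning. Binarized NNs (Hubara et al., 2016) use one bit for both weights and activations. The language model BitNet b1.58 (Ma et al., 2024) reduces its weights to three values, yet keeps eight bits for each activation. This asymmetry raises a basic question: how many activation bits does a ternary NN need, and how much wider must it become when it has fewer?

The theory of quantized NNs has mostly concerned the weights (Ding et al., 2019; Ou et al., 2024). For ternary weights, Nakahara et al. (2025) recovered the lower bound of Montúfar et al. (2014) on the number of linear regions by roughly squaring the width or doubling the depth. Their activations are real numbers, and they left the expressivity of NNs with quantized activations as an open problem.

Counting regions is not suited to this problem, because with fixed quantizers every boundary is created in the first layer. We therefore take inputs in binary, as a computer does, and ask what width is needed to reproduce the function computed by a given full-precision NN. The direct method is to round each activation finely and share its quantization levels among several nodes. Its cost is exponential in the required number of bits, and that number may grow linearly with the depth.

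Our main contribution is to show that the optimal overhead is governed instead by the fan-in $k$. Up to factors polynomial in the working precision and logarithmic in the size, it is

$$1+\frac{\sqrt k}{2^b}.$$

The upper bound holds for every ReLU regression NN and every input distribution, and requires no additional layer. The lower bound allows any number of additional layers. For one-bit activations, we obtain in particular a depth-preserving conversion of fully connected NNs with $O(n)$ inputs from width $n$ to width $\tilde O(n^{3/2})$. No general depth-preserving conversion has a smaller exponent.

Two limitations should be noted. Our quantizers and scale factors are fixed, whereas BitNet b1.58 computes its activation scales from the input. Also, the lower bounds that hold at every depth use NNs with more inputs than nodes per layer.

Section 2 defines the models, and Section 3 reviews earlier results. Section 4 states and proves the upper and lower bounds, and Section 5 discusses what remains open. Two variants of the upper bound are proved in the Appendix.

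## 2 Preliminaries

We write $[P]$ for the indicator of a statement $P$.

**Definition 1 (ReLU regression NNs).** A ReLU regression NN $\boldsymbol F:\{0,1\}^{n_0}\to\mathbb R^{n_L}$ of depth $L\ge2$ is given by

$$\boldsymbol a^{(0)}=\boldsymbol x,\qquad \boldsymbol z^{(l)}=\boldsymbol W^{(l)}\boldsymbol a^{(l-1)}+\boldsymbol\beta^{(l)}\in\mathbb R^{n_l},\qquad a_i^{(l)}=\max\{0,z_i^{(l)}\},$$

and $\boldsymbol F(\boldsymbol x)=\boldsymbol z^{(L)}$, with real weights and biases. It has *width* $n$ if $n_1,\dots,n_L\le n$. It has *fan-in* $k$ if every row of every $\boldsymbol W^{(l)}$ has at most $k$ nonzero entries. Numerical inputs are supplied through their binary digits.

**Definition 2 (Working precision).** An integer $m\ge\max\{2,\log_2k\}$ is a *working precision* of $\boldsymbol F$ for accuracy $\varepsilon$ if the following hold:

- All weights and biases lie in $[-2^m,2^m]$.
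- For every input, if an arbitrary error of size at most $2^{-m}$ is added to each $z_i^{(l)}$ as it is computed, then all the resulting values lie in $[-2^m,2^m]$ and each output changes by at most $\varepsilon$.

Every larger integer is then a working precision too.

**Example 1 (Bounded weights).** Suppose that all weights and biases lie in $[-1,1]$. By induction, the values in layer $l$ are at most $(k+2)^l$ in size, and their errors are at most $(k+2)^l2^{-m}$. For $\varepsilon\le1$, we may therefore take $m=\lceil L\log_2(k+2)+\log_2(1/\varepsilon)\rceil$.

**Definition 3 ($b$-bit ternary NNs).** Let $q=2^b-1$. A *$b$-bit quantizer* is a function

$$Q(u)=\sum_{a=1}^{q}[u\ge\theta_a],\qquad \theta_a\in\mathbb Z\cup\{+\infty\}.$$

It is *uniform* if $Q(u)=\operatorname{clip}\lfloor(u+\beta)/2^t\rfloor$ for integers $\beta$ and $t\ge0$, where $\operatorname{clip}w=\min\{q,\max\{0,w\}\}$.

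A *$b$-bit ternary NN* is a layered NN whose weights $W_{ij}$ all lie in $\{-1,0,1\}$ and whose nodes act as follows:

- An input node carries $2^sx_j$ for an integer $s\ge0$, called its *shift*. An input bit may appear with several shifts.
- A hidden node has its own quantizer $Q$ and shift $s$. It outputs $2^sQ(\sum_jW_{ij}a_j)$, where the $a_j$ are the outputs of the preceding layer.
- An output node returns $2^{-t}(\sum_jW_{ij}a_j+\beta_i)$ for integers $t$ and $\beta_i$.

Its width is the size of its largest hidden layer. Its depth is the number of hidden layers plus one.

A uniform quantizer is a rounded and clipped ReLU. Quantizers with freely chosen thresholds are also used in practice (Liu et al., 2022). The shifts model fixed per-channel scale factors and require no multiplication. We will see that the same width is attainable without internal shifts.

**Definition 4 (Reproduction).** Let $\mu$ be a distribution on $\{0,1\}^{n_0}$. We say that $\boldsymbol G$ *$(\varepsilon,\delta)$-reproduces* $\boldsymbol F$ under $\mu$ if

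$$\Pr_{\boldsymbol x\sim\mu}\big(\|\boldsymbol G(\boldsymbol x)-\boldsymbol F(\boldsymbol x)\|_\infty>\varepsilon\big)\le\delta.$$

## 3 Previous Studies

For real inputs and real activations, Montúfar et al. (2014) constructed NNs with $\lfloor n/n_0\rfloor^{n_0(L-1)}$ linear regions. For odd $L$, Nakahara et al. (2025) obtained $\lfloor n/(2n_0+2)\rfloor^{n_0(L-1)/2}$ regions with ternary weights and alternating identity and ReLU layers. Fixed quantizers remove this exponential growth.

**Proposition 1 (The number of pieces of threshold NNs (Kong et al., 2025, Theorem 1)).** *A layered NN with real inputs, step activations and $N$ nodes in its first hidden layer is piecewise constant with at most $N+1$ pieces on every segment, regardless of its depth.*

A $b$-bit node is a sum of $q$ steps, so the corresponding bound for $b$ bits is $Nq+1$.

For binary inputs, the closest results are simulations by threshold circuits. Maass (1997) simulated constant-depth piecewise polynomial NNs with Boolean outputs by constant-depth threshold circuits of polynomial size. Vardi and Shamir (2020) simulated ReLU NNs of depth $L$ by threshold circuits of depth $3L+1$ with polynomial width and polynomially bounded weights. These results do not determine the polynomial or its dependence on the number of activation bits.

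Several of our tools have a history in circuit complexity. Signed digits go back to Avizienis (1961), and residue arithmetic was used in shallow threshold circuits by Siu and Roychowdhury (1994). Covering only the central $O(\sqrt k)$ values of a sum is a familiar way to approximate parity on uniform inputs. We obtain this concentration in every layer and for every input distribution by randomizing the representation of the weights. Our lower bounds exploit the weak response of a threshold gate to a few free coordinates, as do the restriction arguments of Kane and Williams (2016).

For the lower bound in which no input may fail, and only there, we use the following recent theorem.

**Proposition 2 (Slicing the hypercube (Xie, 2026)).** *There is a constant $C$ such that, for all large $d$, every family of hyperplanes that strictly separates the two endpoints of each edge of the $d$-dimensional cube has at least $d^{1-C/\sqrt{\log d}}$ members.*

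## 4 Main Results

We begin with two ways of representing an integer weight. The first is a binary version of the edge transformation of Nakahara et al. (2025).

**Lemma 1 (Integer weights by ternary weights).** *Suppose that an NN satisfies Definition 3 with all shifts zero, except that its weights are integers of absolute value less than $2^J$. Then a $b$-bit ternary NN of the same depth and $J$ times the width computes the same function.*

*Proof.* Replace each input and hidden node by $J$ copies with shifts $0,\dots,J-1$. Replace a weight $w$ by the binary digits of $|w|$, each multiplied by the sign of $w$. ∎

**Lemma 2 (Ternary digits with mean zero).** *For all integers $c$ and $K\ge1$, there are random integers $\omega_0,\dots,\omega_K$ with $c=\sum_{e=0}^K2^e\omega_e$ and $|\omega_K|\le|c|$, such that $\omega_e\in\{-1,0,1\}$ and $\mathbb E\,\omega_e=0$ for every $e<K$.*

*Proof.* Start from $\rho_0=c$. Let $\omega_e$ be zero if $\rho_e$ is even and a fresh uniform sign otherwise, and put $\rho_{e+1}=(\rho_e-\omega_e)/2$. Then $|\rho_{e+1}|\le|\rho_e|$. Finish with $\omega_K=\rho_K$. ∎

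We now state the upper bound. The strategy is to avoid storing an activation in any single node. We hold it as a linear combination of small quantities, called *flags*. Lemma 2 splits the next weighted sum into digit sums of size about $\sqrt k$. One layer of quantizers then applies ReLU and converts these digit sums back into flags.

**Theorem 1 (An upper bound for the width of $b$-bit ternary NNs).** *There is an absolute constant $C$ with the following property. Let $\boldsymbol F$ be a ReLU regression NN with depth $L$, width $n$, fan-in $k$ and working precision $m$ for accuracy $\varepsilon$. Let $b\ge1$, let $0\le\delta\le1/2$, and let $\mu$ be any input distribution. Put*

$$\kappa=\min\big\{k,\sqrt{k\ln(2nL/\delta)}\big\},$$

*with $\kappa=k$ when $\delta=0$. Then $\boldsymbol F$ is $(\varepsilon,\delta)$-reproduced under $\mu$ by a $b$-bit ternary NN with shifts $O(m)$ and width at most*

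$$m^C\,n\Big(1+\frac{\kappa}{2^b}\Big).\tag{1}$$

*This NN can be chosen in any one of the following forms:*

1. *Its depth is $L$.*
2. *Its quantizers are uniform, and its depth is $L+1$.*
3. *Its quantizers are uniform, its depth is $O(L)$, and all shifts are zero except in the last hidden layer, which holds the binary digits of the answer.*

*Proof.* We first make preparations common to the three forms. By increasing $C$, we may assume that $m$ exceeds a large absolute constant. Put

$$B=2^{4m},\qquad v=m^3k,\qquad T=\min\Big\{v,\Big\lceil\sqrt{2v\ln(2m^4nL/\delta)}\Big\rceil\Big\},$$

with $T=v$ when $\delta=0$. Then $v+1<2^{2m}$ and $T\le m^{O(1)}\kappa$. If $S$ is a sum of at most $v$ independent mean-zero variables in $[-1,1]$, then

$$\Pr(|S|>T)\le\frac{\delta}{m^4nL}.\tag{2}$$

Indeed, the event is impossible if $T=v$, and otherwise Hoeffding's inequality applies.

Each construction assigns an integer $Z_i^{(l)}$ to every node of $\boldsymbol F$. With $A_j^{(0)}=2^{3m}x_j$ and $A_j^{(l)}=\max\{0,Z_j^{(l)}\}$, these integers will satisfy

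$$\Big|Z_i^{(l)}-\sum_jW_{ij}^{(l)}A_j^{(l-1)}-2^{3m}\beta_i^{(l)}\Big|\le2^{2m}.\tag{3}$$

This says that the numbers $2^{-3m}Z_i^{(l)}$ form a perturbed evaluation as in Definition 2. Hence, $|Z_i^{(l)}|\le B$ whenever (3) holds up to layer $l$. If it holds throughout, then $2^{-3m}Z_i^{(L)}$ is within $\varepsilon$ of $F_i(\boldsymbol x)$.

The constructions are random. For each fixed input, they succeed unless one of at most $m^4nL$ events of the form (2) occurs. Averaging over $\mu$, some outcome of the random choices fails on a set of measure at most $\delta$. When $\delta=0$, no input fails.

We prove the first form here and the other two in the Appendix.

*Representation.* Each activation will be written as $A_j=\sum_y\lambda_y\,y$, where the flags $y$ take values in $\{-1,0,1\}$ and the $\lambda_y$ are fixed powers of two. An input has the single flag $x_j$, with coefficient $2^{3m}$. A hidden node has flags $y_{e,p}$ for $0\le e\le4m$ and $0\le p<2m$, with coefficients $2^{e+p}$.

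Given the flags of layer $l-1$, define

$$Z=Z_i^{(l)}=\lfloor2^{3m}\beta_i^{(l)}\rfloor+\sum_j\ \sum_{y\text{ flag of }j}\lfloor W_{ij}^{(l)}\lambda_y\rfloor\,y.\tag{4}$$

We regard the first term as the coefficient of a constant flag $1$. At most $1+2m(4m+1)k\le v$ terms come from the bias and the nonzero weights. Each has rounding error at most one, so (3) holds.

*Digit sums.* Apply Lemma 2 with $K=4m$ independently to each coefficient in (4). Let $\zeta_e$ be the sum obtained by replacing each coefficient with its $e$-th digit. Then

$$Z=\sum_{e=0}^{4m}2^e\zeta_e.$$

Fix the input and the random choices of the earlier layers, and suppose that those layers have succeeded. The incoming flags are now fixed, so (2) applies to $\zeta_e$ for each $e<4m$. Suppose that all these sums have size at most $T$. Since $|Z|\le2^{4m}$, it follows that $|\zeta_{4m}|\le T+1$ as well.

*New flags.* Let $d_p(c)$ be the $p$-th binary digit of $|c|$, multiplied by the sign of $c$. Define

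$$y_{e,p}=[Z\ge0]\,d_p(\zeta_e).$$

Since $T+1<2^{2m}$, we have $\sum_{e,p}2^{e+p}y_{e,p}=\max\{0,Z\}$, as required.

To compute these flags in one layer, observe that for every integer $c$,

$$[\zeta_e=c\text{ and }Z\ge0]=[2B\zeta_e+Z\ge2Bc]-[\zeta_e\ge c+1].$$

Because $|Z|\le B$, both terms on the right equal one when $\zeta_e>c$ and vanish when $\zeta_e<c$. When $\zeta_e=c$, their difference is $[Z\ge0]$. Consequently,

$$y_{e,p}=\sum_{|c|\le T+1}d_p(c)\Big([2B\zeta_e+Z\ge2Bc]-[\zeta_e\ge c+1]\Big).\tag{5}$$

The steps in (5) act on only two affine functions of the incoming flags, and their nonzero coefficients are $\pm1$. Group them by affine function and sign. Each of the four groups is a sum of at most $\lceil(2T+3)/q\rceil$ quantizers. We give every flag its own nodes for these quantizers.

*Assembly.* Each flag is now a signed sum of nodes in layer $l$. Substituting these sums into the affine functions of layer $l+1$ takes no additional layer. The output layer returns $2^{-3m}Z_i^{(L)}$ directly from (4). The coefficients in (4) have size at most $2^{7m}$, so all weights are integers of size less than $2^{12m}$. Lemma 1 gives a ternary NN of depth $L$ and width $O(m^3n(1+T/q))$, which is bounded by (1). ∎

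**Remark 1.** Suppose that $\boldsymbol F$ is fully connected with $O(n)$ input bits, and take $b=1$. Apart from the precision and logarithmic factors, width $n^2$ suffices on all inputs, and width $n^{3/2}$ suffices on 99% of them. In this sense, squaring the width reproduces every ReLU regression NN at its original depth, even with one-bit activations.

Next, we show that the dependence on $n$, $k$ and $b$ in (1) is optimal. The functions in the first three parts below have weights in $\{0,1\}$ and nonnegative values. They are therefore ReLU regression NNs of width $n$, fan-in $k$ and any prescribed depth $L\ge2$.

**Theorem 2 (Lower bounds for the width of NNs with $b$-bit activations).** *There is an absolute constant $c>0$ with the following property. Let the first hidden layer of $\boldsymbol G$ consist of $N$ nodes with $b$-bit quantizers, where real weights and thresholds are allowed. Let the output of $\boldsymbol G$ be an arbitrary function of this layer. Suppose that $\boldsymbol G$ $(\frac15,\frac1{100})$-reproduces $\boldsymbol F$ under the uniform distribution.*

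1. *If $n_0=nk$ and $F_i(\boldsymbol x)=\sum_{j=1}^kx_{ij}$ for $i\le n$, then $Nq\ge n\sqrt k/8$.*
2. *For the same $\boldsymbol F$, if $\boldsymbol G$ fails on no input, then $Nq\ge(nk)^{1-o(1)}$ as $nk\to\infty$.*
3. *Let $n$ be sufficiently large and $k\ge n^4$. There is a set containing all but a $2^{-nk/2}$ fraction of the matrices $\boldsymbol W\in\{0,1\}^{n\times k}$ such that, if $\boldsymbol F(\boldsymbol x)=\boldsymbol W\boldsymbol x$ with $\boldsymbol W$ in this set, then $Nq\ge c\,n\sqrt k/\log_2k$.*
4. *Let $n\ge16$, $n_0=2n$ and $F_i(\boldsymbol x,\boldsymbol y)=\max\{0,\sum_{j=1}^nx_j-ny_i\}$ for $i\le n$. If the output of $\boldsymbol G$ is an affine function of its first hidden layer, then $Nq\ge c\,n^{3/2}/\log_2n$.*

The proof uses an entropy form of the noise stability theorem of Peres (2004). Related bounds for generalized influences appear in Keller (2011). We write $\mathrm H$ for entropy, $\mathrm I$ for mutual information and $h$ for the binary entropy function, all with natural logarithms. A *halfspace* is a function $[\boldsymbol w\cdot\boldsymbol x\ge\theta]$, and $X_{-J}$ denotes the coordinates of $X$ outside $J$.

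**Lemma 3 (The conditional entropy of a halfspace).** *Let $X$ be uniform on a Boolean cube, let $g$ be a halfspace, and let $J_1,\dots,J_r$ be disjoint sets of coordinates. Then*

$$\sum_{t=1}^r\mathrm H\big(g(X)\mid X_{-J_t}\big)\le\sqrt r.$$

*Proof of Lemma 3.* Condition on the coordinates that belong to none of the sets. Then $g=[U_1+\dots+U_r\ge\theta']$, where the contributions $U_t$ of the sets are independent. The $t$-th entropy equals $\mathbb E\,h(p_t)$, where $p_t$ is the probability that $g=1$ given all contributions other than $U_t$.

Realize each $U_t$ as a nondecreasing function of $V_t$, where the $V_t$ are independent and uniform on $(0,1)$. Given the other variables, $g=[V_t>1-p_t]$ almost surely. The function $\phi(u)=\ln\frac{u}{1-u}$ satisfies

$$\int_0^1\phi=0,\qquad\int_0^1\phi^2=\frac{\pi^2}3,\qquad\int_{1-p}^1\phi=h(p).$$

By the Cauchy–Schwarz inequality,

$$\sum_t\mathbb E\,h(p_t)=\mathbb E\Big[\big(g-\tfrac12\big)\sum_t\phi(V_t)\Big]\le\frac12\sqrt{\frac{\pi^2r}{3}}\le\sqrt r.\qquad∎$$

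Let $X^{\oplus j}$ be $X$ with its $j$-th bit flipped, and put $\operatorname{Inf}_j(g)=\Pr(g(X^{\oplus j})\ne g(X))$. Since $\mathrm H(g(X)\mid X_{-\{j\}})=\operatorname{Inf}_j(g)\ln2$, Lemma 3 gives

$$\sum_{j\in J}\operatorname{Inf}_j(g)\le2\sqrt{|J|}.\tag{6}$$

*Proof of Theorem 2.* Let $X$ be a uniform input. Split the first-layer quantizers into their steps. This gives a vector $Y$ of $M=Nq$ halfspaces that determines the output of $\boldsymbol G$.

We use the following consequence of Fano's inequality. If each of $n$ independent uniform bits can be guessed from a random variable with probability at least $3/4$, then that variable has entropy at least $n(\ln2-h(1/4))>n/8$. The same holds for conditional entropy given side information independent of the bits.

**Part 1.** Let $J_t=\{(i,t):i\le n\}$ for $t\le k$. Given $X_{-J_t}$ and $Y(X)$, we can guess each $X_{it}$ by rounding $G_i$ and subtracting the other bits of the $i$-th sum. Hence, $\mathrm H(Y(X)\mid X_{-J_t})\ge n/8$. Summing over $t$, and using subadditivity of entropy and Lemma 3, we obtain $nk/8\le M\sqrt k$.

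**Part 2.** Along every edge of the $nk$-dimensional cube, one output of $\boldsymbol F$ changes by one. Thus, $\boldsymbol G$ changes, and so does some halfspace in $Y$. We may lower the thresholds slightly so that no hyperplane contains a vertex and $Y$ is unchanged on the cube. Proposition 2 now applies.

**Part 3.** Call $\boldsymbol W$ *cheap* if there are a vector $Y$ of $M=\lfloor c\,n\sqrt k/\log_2k\rfloor$ halfspaces and a map $\Phi$ with

$$\Pr\big(\Phi(Y(X))\ne\boldsymbol WX\big)\le0.01.$$

If some $\boldsymbol G$ violates the claimed bound, then $\boldsymbol W$ is cheap: round the outputs and pad $Y$ with constants. We show that there are at most $2^{nk/2}$ cheap matrices.

A column of $\boldsymbol W$ can usually be recovered from the few halfspaces that change when its input bit is flipped. The difficulty is that $\Phi$ may have a very long description. We replace it with information about one small subcube. Put $d=n^2$, and note that $M\le k$.

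*Step 1: neighboring subcubes have similar patterns.* Choose a uniform set $J'$ of $d$ coordinates. Apply Lemma 3 to $\lfloor k/d\rfloor\ge k/(2d)$ random disjoint sets of this size. We obtain

$$\mathbb E_{J'}\,\mathrm H(Y(X)\mid X_{-J'})\le M\sqrt{2d/k}\le2cd.$$

The input bits are independent, so for each $J'$,

$$\sum_{j\in J'}\mathrm I(X_j;Y(X)\mid X_{-J'})\le\mathrm H(Y(X)\mid X_{-J'}).$$

Thus, for a uniform $j\in J'$, this mutual information has mean at most $2c$.

Put $J=J'\setminus\{j\}$, and let $\mathcal C$ be the subcube through $X$ with free coordinates $J$. Let $\tau$ be the total variation distance between the distribution of $Y$ on $\mathcal C$ and its distribution on $\mathcal C^{\oplus j}$. By Pinsker's inequality, the mutual information for fixed $J'$, $j$ and $X_{-J'}$ is at least $\tau^2/2$. For small $c$, it follows that

$$\mathbb E\,\tau\le2\sqrt c\le0.01.\tag{7}$$

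*Step 2: one subcube serves as a decoder.* Halfspaces in $d-1$ variables have VC dimension at most $d$. By Haussler (1995), under any distribution such a class has an $\eta$-net in disagreement probability with at most $e(d+1)(2e/\eta)^d$ members. Fix one for the uniform distribution on $\{0,1\}^{d-1}$ and $\eta=0.01/M$, independently of $\boldsymbol W$. A member is specified by $O(d\log k)$ bits.

On each subcube $\mathcal C$, replace every halfspace by a nearest member of the net. The resulting vector $\tilde Y_{\mathcal C}$ agrees with $Y$ on at least 99% of $\mathcal C$.

Call $\boldsymbol u\in\mathcal C$ *reliable* if $\tilde Y_{\mathcal C}(\boldsymbol u)=Y(\boldsymbol u)$ and $\Phi(Y(\boldsymbol u))=\boldsymbol W\boldsymbol u$. Call a pattern $\xi\in\{0,1\}^M$ *safe* for $\mathcal C$ if $\tilde Y_{\mathcal C}^{-1}(\xi)$ is nonempty and more than half of its points are reliable.

The point $X$ is unreliable with probability at most $0.02$. At least half of the points with any given unsafe pattern are unreliable, so $\tilde Y_{\mathcal C}(X)$ is unsafe with probability at most $0.04$. Therefore, $Y(X)$ is unsafe with probability at most $0.05$. By (7), $Y(X^{\oplus j})$ is unsafe for $\mathcal C$ with probability at most $0.06$.

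For a pair $(\boldsymbol x,J)$ with subcube $\mathcal C$, call $j\notin J$ *decodable* if $\xi=Y(\boldsymbol x^{\oplus j})$ is safe for $\mathcal C$ and $\Phi(\xi)=\boldsymbol W\boldsymbol x^{\oplus j}$. For random $\boldsymbol x$, $J$ and $j$, this fails with probability at most $0.07$. If $j$ is decodable, every reliable $\boldsymbol u\in\tilde Y_{\mathcal C}^{-1}(\xi)$ satisfies

$$\boldsymbol W(\boldsymbol u-\boldsymbol x)=\boldsymbol W(\boldsymbol x^{\oplus j}-\boldsymbol x)=(1-2x_j)\,\boldsymbol W_{\cdot j}.$$

The left side involves only the columns in $J$. Its majority value over $\tilde Y_{\mathcal C}^{-1}(\xi)$ therefore recovers column $j$ without any knowledge of $\Phi$.

*Step 3: counting.* By Markov's inequality, more than a quarter of the indices outside $J$ are undecodable with probability at most $0.28$. By (6), the number of pairs $(g,j)$ with $g$ in $Y$ and $g(\boldsymbol x^{\oplus j})\ne g(\boldsymbol x)$ exceeds $4M\sqrt k$ with probability at most $1/2$. Fix $(\boldsymbol x,J)$ for which neither event occurs. Then $\boldsymbol W$ is determined by the following data:

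- The point $\boldsymbol x$, the set $J$, the set of undecodable indices and $Y(\boldsymbol x)$. These take at most $4k$ bits.
- The vector $\tilde Y_{\mathcal C}$. This takes $O(Md\log k)=O(c\,n^3\sqrt k)=O(c\,nk)$ bits, since $k\ge n^4$.
- The pairs $(g,j)$ above. These take $O(M\sqrt k\log k)=O(c\,nk)$ bits.
- The columns in $J$ and the undecodable columns. These take at most $n(d+k/4)$ bits.

The implied constants are absolute. For small $c$ and large $n$, the total is at most $nk/2$, as claimed.

**Part 4.** For a function $f$, let $\partial_jf$ be its value with $x_j=1$ minus its value with $x_j=0$. We have $\partial_jF_i=1-y_i$. With probability at least $0.98$, $\boldsymbol G$ is accurate at both points, and then rounding $\partial_jG_i$ reveals $y_i$.

Since $\boldsymbol G$ is affine in $Y$, the vector $\partial_jY$ determines $\partial_j\boldsymbol G$. Hence, $\mathrm H(\partial_jY)\ge n/8$. For a halfspace $g$, the nonzero values of $\partial_jg$ all have the same sign, so $\mathrm H(\partial_jg)=h(\operatorname{Inf}_j(g))$. Averaging over $j\le n$, and using (6), concavity and monotonicity of $h$ on $[0,1/2]$, we obtain

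$$\frac n8\le M\,h\Big(\frac2{\sqrt n}\Big)=O\Big(\frac{M\log n}{\sqrt n}\Big).\qquad∎$$

Combining the two theorems with Example 1 gives the following.

**Corollary 1 (The critical number of activation bits).** *Let $k,L\ge2$. Consider all ReLU regression NNs of width $n$, fan-in $k$ and depth $L$, with any number of inputs and with parameters in $[-1,1]$. Let $N_\delta$ be the least width with which $b$-bit ternary NNs of depth $L$ can $(\frac15,\delta)$-reproduce each of them under each input distribution. Then, with $\Lambda=(L\log_2(nk))^{O(1)}$,*

$$\frac{n\sqrt k}{8\cdot2^b}\le N_{0.01}\le\Lambda\,n\Big(1+\frac{\sqrt k}{2^b}\Big),\qquad\frac{(nk)^{1-o(1)}}{2^b}\le N_0\le\Lambda\,n\Big(1+\frac k{2^b}\Big).$$

*The same bounds hold if the ternary NNs may have any depth. In particular, suppose that $k\to\infty$, $n\le k^{O(1)}$ and $L\le k^{o(1)}$. Then:*

- *$N_{0.01}\le nk^{o(1)}$ if and only if $b\ge(\frac12-o(1))\log_2k$.*
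- *$N_0\le nk^{o(1)}$ if and only if $b\ge(1-o(1))\log_2k$.*

**Remark 2.** Below the critical value, each activation bit is worth a factor of two in width, up to the overall factor $\Lambda$. Since Theorem 2 allows real weights, this loss is due to the activations alone. Part 3 shows that it is typical of dense layers with many inputs. Part 4 shows that the exponent $3/2$ in Remark 1 is optimal already for $L=2$.

**Remark 3.** For fan-in between $2^{12}$ and $2^{16}$, the value $\frac12\log_2k$ lies between six and eight bits. The agreement with BitNet b1.58 is only suggestive, because the factor $m^C$ is large at these sizes.

## 5 Conclusion and Future Work

We determined, up to precision and logarithmic factors, the width that ternary NNs with $b$-bit activations need in order to reproduce ReLU regression NNs. The overhead is $1+\sqrt k/2^b$ when a small fraction of the inputs may fail, and it is attained without increasing the depth. Accuracy and error amplification enter only through the number of bits needed to describe them. The critical activation precision is $\frac12\log_2k$ bits for typical inputs and $\log_2k$ bits for all inputs.

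Several questions remain. For fully connected NNs with $O(n)$ inputs, our matching lower bound covers one hidden layer. Extending it to large depths would give superlinear gate lower bounds for deep threshold circuits. For the same NNs, we do not know whether width $n^{2-o(1)}$ is necessary for one-bit activations at equal depth when no input may fail. It would also be valuable to reduce the factor $m^C$, to treat input-dependent scales, and to find out whether training discovers redundant representations like those used here.

## Appendix A: Proof of the Second and Third Forms of Theorem 1

We keep the notation $B$, $v$ and $T$ from Section 4. Both constructions use the following lemma.

**Lemma 4 (Floors by uniform quantizers).** *Let $E=\lceil(2T+1)/q\rceil$. If $-T-1\le\lfloor u/2^t\rfloor\le T$, then*

$$\lfloor u/2^t\rfloor+T+1=\sum_{a=0}^{E-1}\operatorname{clip}\big(\lfloor u/2^t\rfloor+T+1-aq\big).$$

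*Hence, a difference of two such floors is a signed sum of $2E$ uniform quantizers.*

*Proof of Lemma 4.* The left side is an integer $w\in[0,Eq]$. The $a$-th summand is the length of $[0,w]\cap[aq,(a+1)q]$. ∎

*Proof of the second form.* Put $D=2^{5m}$. Let $\mathcal P$ be the set of the first $9m$ primes, and let $R$ be their product. Then $R\ge2^{9m}=DB$. Each $r\in\mathcal P$ is at most $(9m)^2$, so $2Br<D$.

The flags of a hidden node with integer value $Z$ are

$$y_{r,c}=[Z\ge0\text{ and }Z\equiv c\ (\mathrm{mod}\ r)],\qquad r\in\mathcal P,\quad 0\le c<r.$$

There are at most $m^4$ of them, and at most $9m$ equal one. The flag of an input is its bit. The flags of an output node are the binary digits of $Z+B$.

*Step 1: weighted sums modulo $D$.* Let $w$ be a nonzero weight of $\boldsymbol F$ beyond the first layer. The numbers $R/r$ have greatest common divisor one, so there are integers $e_r$ with

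$$\sum_{r\in\mathcal P}\frac{e_r}r=\frac{\lfloor Rw/D\rfloor}{R}.$$

Put $\psi_r(A)=\lfloor De_rA/r\rfloor$. For integers $0\le A\le B$,

$$\Big|\sum_r\psi_r(A)-wA\Big|\le9m+\frac{DB}R\le9m+1.$$

Moreover, $\psi_r(0)=0$ and $\psi_r(A+r)\equiv\psi_r(A)\pmod D$. Therefore,

$$\psi_r(\max\{0,Z\})\equiv\sum_{c=0}^{r-1}\psi_r(c)\,y_{r,c}\pmod D.$$

Define $Z_i^{(1)}$ by (4). For $l\ge2$, define $Z_i^{(l)}$ as $\lfloor2^{3m}\beta_i^{(l)}\rfloor$ plus the approximations $\sum_r\psi_r(A_j^{(l-1)})$ belonging to its nonzero incoming weights. The error is at most $1+k(9m+1)$, so (3) holds. These integers and their flags are deterministic functions of the input. Each $Z_i^{(l)}$ is congruent modulo $D$ to a fixed integer affine function of incoming flags, at most $v$ of which equal one.

*Step 2: every flag is an interval test modulo $D$.* We claim that, for $|Z|\le B$, each flag of a hidden or output node has the form

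$$\big[(aZ+a')\bmod D<\ell\big]\tag{8}$$

with fixed integers $a$, $a'$ and $0\le\ell\le D$.

For $y_{r,c}$, take $a=\lfloor D/r\rfloor+1$ and $\rho=ar-D\in[1,r]$. Then

$$aZ\equiv\frac{D\,(Z\bmod r)+\rho Z}{r}\pmod D.$$

The right side lies within $B$ of $D(Z\bmod r)/r$, and it is at least this value exactly when $Z\ge0$. Since $2B<D/r$, the arcs belonging to different residues are disjoint modulo $D$. Thus, $y_{r,c}=1$ exactly when $aZ\bmod D$ lies in $[Dc/r,\,Dc/r+B]$, which is a condition of the form (8).

For an output node, the $e$-th digit of $Z+B$ is one exactly when $2^{5m-1-e}(Z+B)\bmod D\ge D/2$. This also has the form (8).

*Step 3: one layer computes the tests.* By Step 1,

$$aZ+a'\equiv c_0+\sum_yc_y\,y\pmod D,$$

where $y$ ranges over the incoming flags and all coefficients lie in $\{0,\dots,D-1\}$. Independently, let $\hat c_y=c_y-D$ with probability $c_y/D$, and let $\hat c_y=c_y$ otherwise. Then $\hat c_y/D$ has mean zero and lies in $[-1,1]$. With $u=c_0+\sum_y\hat c_y\,y$, the flag (8) equals

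$$\lfloor u/D\rfloor-\lfloor(u-\ell)/D\rfloor.$$

For a fixed input, (2) applies to $\sum_y\hat c_y\,y/D$. If this sum has size at most $T$, both floors lie in $[-T-1,T]$. Lemma 4 then writes the flag as a signed sum of $2E$ uniform quantizers.

Substitute these sums into the following layer. We obtain $L$ hidden layers, the last of which represents the digits of $Z_i^{(L)}+B$. An affine output layer returns $2^{-3m}Z_i^{(L)}$. All weights are integers of size less than $D$, so Lemma 1 gives width $O(m^5nE)$, which is bounded by (1). ∎

*Proof of the third form.* The flags of a hidden node are now the binary digits of $\max\{0,Z\}$. Each is held by an actual node with shift zero. Input flags are as before, and $Z$ is defined by (4), so (3) holds.

Apply Lemma 2 with $K=5m$ to the coefficients in (4). Then

$$Z\equiv\sum_{e<K}2^e\zeta_e\pmod{2^K}.$$

Each of these $\zeta_e$ is an affine function of the incoming flag nodes with ternary weights, and (2) applies to it. For $p<K$, the $p$-th binary digit of $\zeta_e\bmod2^K$ is

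$$\Big\lfloor\frac{\zeta_e+2^p}{2^{p+1}}\Big\rfloor-\Big\lfloor\frac{\zeta_e}{2^{p+1}}\Big\rfloor.$$

If $|\zeta_e|\le T$, Lemma 4 expresses this digit as a signed sum of $2E$ uniform quantizers. A second layer collects each signed sum into a single node.

It remains to add $K$ numbers of $K$ bits modulo $2^K$. Iterated addition has threshold circuits of constant depth, polynomial size and polynomially bounded integer weights (Siu and Roychowdhury, 1994). Since $|Z|\le B<2^{K-1}$, the leading digit of the result gives the sign of $Z$. One more layer then gives the digits of $\max\{0,Z\}$. For an output node, we instead include $B$ in the sum and obtain the digits of $Z+B$.

Duplicating nodes makes the weights of these circuits ternary, and copying bits forward makes them layered. Each gate $[u\ge\theta]$ is the uniform quantizer $\operatorname{clip}\lfloor(u-\theta+2^t)/2^t\rfloor$, where $2^t$ exceeds every possible value of $|u-\theta|$.

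Thus, each layer of $\boldsymbol F$ becomes a constant number of layers of width $m^{O(1)}nE$. Shifts are needed only to combine the final digits into $2^{-3m}Z_i^{(L)}$. This completes the proof of Theorem 1. ∎
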